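\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\zd}{\mathbb{Z}^d}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sR}{\mathscr{R}}

\begin{document}
\title{Markov chain approximation of optimal order for deterministic mean field type control systems on a compact set}
\author{Claude}
\date{Autonomous unpublished manuscript}
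\maketitle

\begin{abstract}
We consider a deterministic mean field type control system with bounded Lipschitz dynamics whose agents stay in a compact set. Averboukh approximated its bundle of motions by the bundle of a mean field Markov chain on a lattice of step $h$, with a Hausdorff error of order $h^{1/2}$ in the Wasserstein metric. We construct a chain for which the error is of order $h$. It has $O(h^{-d})$ states, the original control set and total jump rates $O(h^{-1})$. Its jumps are not restricted to neighboring sites, and its rates are Lipschitz functions of the current distribution. The initial distribution is discretized with a positive kernel; arbitrary initial distributions on the lattice are covered if the rates may be discontinuous on an initial time interval of length $h$. Controls are transferred explicitly in both directions. The order is optimal: for some systems of this class, no chain with $N$ states has an error smaller than a constant times $N^{-1/d}$.

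\medskip\noindent\textbf{MSC 2020:} 93A14, 93B11, 60J27, 65M15, 65M70.
\end{abstract}

\section{Introduction}

A mean field type control system models a continuum of indistinguishable cooperating agents, each of which feels the others only through their distribution. In the deterministic case, an agent obeys a controlled ordinary differential equation, and the distribution obeys a nonlocal continuity equation. The set of all flows of distributions issuing from a given initial one is called the bundle of motions. Its general properties are studied in \cite{JMQ,BF}. We ask how accurately this bundle can be reproduced by a controlled Markov chain with finitely many states.

Averboukh used Markov chains to approximate differential games \cite{A16}, mean field type differential games \cite{A21} and nonlocal balance equations \cite{A23}. The closest result to ours is his two-sided estimate for bundles \cite[Theorems 5.1, 6.1 and Section 7]{A24}. Suppose that the states of a chain form an $\varepsilon$-net, that its drift differs from the prescribed velocity by at most $\varepsilon$, and that its jumps have second moment at most $\varepsilon^2$ per unit time. Then the Hausdorff distance between the bundle $\cX(m_0)$ of the deterministic system and the bundle $\cX_Q(\mu_0)$ of the chain satisfies
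\begin{equation}\label{eq:old}
\mathbb{H}_2(\cX(m_0),\cX_Q(\mu_0))\le C_0W_2(m_0,\sI\mu_0)+C_1\varepsilon .
\end{equation}
Here $\sI\mu_0$ is the atomic measure with weights $\mu_0$. On a lattice of step $h$, these hypotheses force $\varepsilon$ to be at least of order $h^{1/2}$ (Remark~\ref{rem:barrier}). The lattice chain of \cite{A24} is of upwind type, and the order $1/2$ is sharp for upwind schemes even without control and interaction \cite{DLV}; see also \cite{SS}. Lagrangian schemes \cite{PR} avoid this numerical diffusion, but they have no fixed state space. We know of no published estimate for bundles of lattice chains with an order above $1/2$.

Our main result, Theorem~\ref{th:main}, reaches the order $1$. We keep the assumptions of \cite{A24} on the dynamics and require the invariant set to be compact. For each $p\in[2,\infty)$ we construct a chain on a lattice of step $h$ such that
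\begin{equation}\label{eq:new}
\mathbb{H}_p(\cX(m_0),\cX_Q(\mu_0))\le C_0W_p(m_0,\sI\mu_0)+C_1h
\end{equation}
whenever $\mu_0$ is the discretization of some probability by a certain positive kernel. The control set and the class of feedback controls are those of \cite{A24}. The number of states is $O(h^{-d})$ and the jump rates are $O(h^{-1})$, as for the upwind chain. Proposition~\ref{prop:layer} removes the restriction on $\mu_0$ by changing the rates on $[0,h)$, at the cost of their continuity. Proposition~\ref{prop:lower} shows that the order cannot be improved. Unlike the upwind chain, ours makes long jumps, and its rates depend on the whole distribution even if the original dynamics does not. Unbounded invariant sets, which \cite{A24} allows, are not treated, and we make no attempt to obtain small constants.

The construction rests on the fact that a bundle records only distributions. A symmetric exchange of mass between two sites does not change the distribution, but it raises both transition rates. Hence a scheme with negative off-diagonal coefficients is the Kolmogorov equation of a mean field chain, provided that its solution stays positive. The rates remain $O(h^{-1})$ if the solution satisfies a Harnack type inequality. This freedom in the choice of rates is familiar from the jump processes of Bell and Vink \cite{Vink}. We apply it to a Fourier scheme with a viscosity acting only on high frequencies, a device due to Tadmor \cite{Tadmor}. The central step is Proposition~\ref{prop:pos}: for a suitable viscosity, and after adding jumps at a rate independent of $h$, the scheme satisfies a Harnack type inequality for every velocity field with given supremum and Lipschitz bounds. Feedback controls produce fields without such a Lipschitz bound, so the chain suspends the control when positivity is endangered. We show that this suspension is never needed to follow a motion of the deterministic system.

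Several other tools are borrowed. Positive trigonometric kernels go back to Fej\'er and Jackson. The smoothing of a velocity field together with a measure is as in \cite[Section 8.1]{AGS}, and the commutator in the positivity proof is of the DiPerna--Lions type \cite{DL}. The transfer of controls is a version of control with a guide \cite{KS}; stochastic guides were used in \cite{A16}.

Section~\ref{s:not} fixes the notation, and Section~\ref{s:sys} describes the deterministic system. The linear scheme is studied in Section~\ref{s:scheme} and turned into a Markov chain in Section~\ref{s:chain}. Sections~\ref{s:forward} and~\ref{s:backward} transfer controls from the chain to the system and back. The upper and lower bounds for the Hausdorff distance are in Section~\ref{s:haus}.

\section{General notation}\label{s:not}
\begin{itemize}
\item We fix $p\in[2,\infty)$ and put $\ell\triangleq d+\lfloor p\rfloor+1>d+p$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{L^p}$ is the $L^p$-norm of a random variable. The set of Borel probabilities on a space $X$ is $\cP(X)$, and $\sharp$ denotes the push-forward.

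\item The torus $\TT\triangleq\rd/\zd$ is identified with the cube $[-1/2,1/2)^d$, and $|x-y|$ is the distance in $\TT$. We write $W_p$ and $W_p^\TT$ for the Wasserstein distances built on $\|x-y\|$ and $|x-y|$. Comparing the two distances in each coordinate gives
\begin{equation}\label{eq:torus}
W_p^\TT(m,m')\le W_p(m,m')\le 3W_p^\TT(m,m')
\end{equation}
for $m\in\cP([-1/4,1/4]^d)$ and $m'\in\cP(\TT)$. On $[-1/4,1/4]^d$ the two distances coincide.

\item The step is $h=1/n$ with $n\in\mathbb{N}$, and $\cS\triangleq h\zd/\zd$. The simplex of probability vectors in $\mathbb{R}^\cS$ is $\Sigma$, and $\sI\mu\triangleq\sum_z\mu_z\delta_z$. Sums over $z$ run over $\cS$. For a function $K$ and $\nu\in\mathbb{R}^\cS$, we put $(K*\nu)(x)\triangleq\sum_zK(x-z)\nu_z$.

\item To a function $a=a(\eta)$ on $\rd$ we assign the trigonometric polynomial
\[
K_a(x)\triangleq h^d\sum_{k\in\zd\cap[-n/2,n/2)^d}a(2\pi hk)e^{2\pi i\langle k,x\rangle}.
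\]
On $\cS$, the function $K_1$ is the indicator of $0$. For $x,y\in\TT$, the orthogonality of characters on $\cS$ and differentiation give
\begin{equation}\label{eq:calc}
\begin{gathered}
\sum_zK_a(x-z)K_b(z-y)=K_{ab}(x-y),\\
\sum_zK_a(x-z)=a(0),\qquad \partial_jK_a=h^{-1}K_{i\eta_ja}.
\end{gathered}
\end{equation}

\item The subspace $E\subset\mathbb{R}^\cS$ consists of the restrictions to $\cS$ of real trigonometric polynomials whose frequencies satisfy $\|2\pi hk\|\le5/2$.

\item For $r<r'$, we fix a smooth radial function $\chi_{r,r'}:\rd\to[0,1]$ equal to $1$ for $\|\eta\|\le r$ and to $0$ for $\|\eta\|\ge r'$.

\item The letter $C$ denotes positive constants that depend only on $d$, $p$, $T$ and the numbers $R$, $C_f$ introduced below. Constants that may also depend on $h$ are denoted by $C_h$.
\end{itemize}

\section{Deterministic mean field type control system}\label{s:sys}

An agent moves according to
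\[
\frac{d}{dt}x(t)=f(t,x(t),m(t),u(t)),\qquad t\in[0,T],\quad u(t)\in U,
\]
where $m(t)$ is the distribution of all agents. Our standing assumptions are those of \cite{A24}, with a compact set $\cK$.
\begin{enumerate}[label=(C\arabic*)]
\item The set $U$ is a compact metric space, and $f$ is continuous.
\item There is a compact set $\cK\subset\rd$ such that $f(t,x,m,u)=0$ whenever $m\in\cP(\cK)$ and $x\notin\cK$.
\item For $x,x'\in\cK$ and $m,m'\in\cP(\cK)$, one has $\|f(t,x,m,u)\|\le R$ and
\[
\|f(t,x,m,u)-f(t,x',m',u)\|\le C_f\big(\|x-x'\|+W_2(m,m')\big).
\]
\end{enumerate}
After a dilation, we may and do assume that $\cK\subset[-1/4,1/4]^d$. In the original variables, the constants therefore also depend on the size of $\cK$.

A relaxed control is a measure $\xi(d(t,u))=\xi(du|t)dt$ on $[0,T]\times U$ with $\xi(\cdot|t)\in\cP(U)$. These measures form a compact metrizable space $\cU$ under narrow convergence. Let $\mathcal{A}[m_0]$ be the set of probabilities on $\rd\times\cU$ with first marginal $m_0$.

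\begin{definition}
Let $m_0\in\cP(\cK)$, and let $(X_0,\xi)$ be a random pair with law $\alpha\in\mathcal{A}[m_0]$. A flow $m(\cdot)$ is the motion produced by $\alpha$ if $m(t)$ is the law of $X(t)$ for all $t$, where
\begin{equation}\label{eq:agent}
\frac{d}{dt}X(t)=\int_Uf(t,X(t),m(t),u)\,\xi(du|t),\qquad X(0)=X_0.
\end{equation}
\end{definition}

For every $\alpha$ this motion exists, is unique, and takes values in $\cP(\cK)$ \cite[Proposition 3.2]{A24}. In particular, $X(\cdot)$ stays in $\cK$ almost surely.

We extend the dynamics from $\cK$ to the torus by McShane's formula. For $x\in\TT$ and $m\in\cP(\TT)$, let $F_i(t,x,m,u)$ be the truncation to $[-R,R]$ of
\[
\min_{x'\in\cK,\ m'\in\cP(\cK)}\Big\{f_i(t,x',m',u)+C_f\big(|x-x'|+W_2^\TT(m,m')\big)\Big\}.
\]
The function $F=(F_i)_{i=1}^d$ is continuous and bounded by $R_F\triangleq\sqrt dR$. It is Lipschitz in $(x,m)$, for the distances $|\cdot|$ and $W_2^\TT$, with constant $C_F\triangleq\sqrt dC_f$. It equals $f$ when $x\in\cK$ and $m\in\cP(\cK)$, so \eqref{eq:agent} also holds with $F$ in place of $f$.

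\section{A spectral scheme that preserves positivity}\label{s:scheme}

The scheme is built from a positive kernel with polynomial tails and a spectral viscosity.

\begin{lemma}\label{lm:kernel}
There is an even continuous function $\varphi\ge0$, independent of $h$, supported in $\{\|\eta\|\le1/4\}$ and with $\varphi(0)=1$, such that $\Phi\triangleq K_\varphi$ has the following properties for all $x,y\in\TT$:
\begin{gather}
C^{-1}(1+|x|/h)^{-\ell}\le\Phi(x)\le C(1+|x|/h)^{-\ell},\label{eq:tails}\\
|x|\,\|\nabla\Phi(x)\|\le C\Phi(x),\qquad 0\le K_{\varphi^2}(x)\le C\Phi(x),\label{eq:Phi}\\
\sum_z|z-y|^p\Phi(z-y)\le Ch^p,\qquad h^{-d}\int_\TT|x|^p\Phi(x)dx\le Ch^p.\label{eq:mom}
\end{gather}
Moreover, if $a$ is smooth and supported in $\{\|\eta\|\le3\}$, then
\begin{equation}\label{eq:dom}
\begin{gathered}
|K_a(x)|+h\|\nabla K_a(x)\|\le C\|a\|_{C^\ell}\Phi(x),\\
|x|\,\|\nabla K_a(x)\|\le C\|a\|_{C^{\ell+1}}\Phi(x).
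\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Take a nonzero, nonnegative, even smooth function supported in $\{\|\eta\|\le1/8\}$, and let $\psi$ be the square of its inverse Fourier transform. Let $\Phi_0$ be the convolution on $\rd$ of $\psi$ and $(1+\|x\|^2)^{-\ell/2}$, normalized to have integral $1$. Since $\psi$ is a nonnegative Schwartz function, $\Phi_0$ is comparable to $(1+\|x\|)^{-\ell}$, and $\|\nabla\Phi_0(x)\|\le C(1+\|x\|)^{-\ell-1}$.

Put $\varphi(\eta)\triangleq\int\Phi_0(x)e^{-i\langle\eta,x\rangle}dx$. This function has the required support. It is nonnegative because $\hat\psi\ge0$ and $(1+\|x\|^2)^{-\ell/2}$ is a mixture of Gaussians. By Poisson summation,
\[
\Phi(x)=\sum_{k\in\zd}\Phi_0((x+k)/h).
\]
For $x$ in the cube and $j\in\{\ell,\ell+1\}$, we have
\begin{equation}\label{eq:per}
\sum_{k\in\zd}(1+\|x+k\|/h)^{-j}\le C(1+|x|/h)^{-j},
\end{equation}
since the terms with $k\ne0$ add up to at most $Ch^j$. This proves \eqref{eq:tails} and the gradient bound in \eqref{eq:Phi}. The moment bounds follow from \eqref{eq:tails} and $\ell>d+p$.

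Next, $K_{\varphi^2}(x)=\sum_z\Phi(x-z)\Phi(z)$. In each term, one of $|x-z|$ and $|z|$ is at least $|x|/2$, so the corresponding factor is at most $C\Phi(x)$. The other factor sums to at most $1$. This completes \eqref{eq:Phi}.

Finally, integration by parts bounds the inverse Fourier transforms of $a$ and of $i\eta_1a,\dots,i\eta_da$ by $C\|a\|_{C^j}(1+\|x\|)^{-j}$. Poisson summation, \eqref{eq:calc} and \eqref{eq:per} give \eqref{eq:dom}.
\end{proof}

For $m\in\cP(\TT)$ and $\mu\in\Sigma$, define the discretization $\sD m\in\Sigma\cap E$ and the reconstruction $\sR\mu\in\cP(\TT)$ by
\[
(\sD m)_z\triangleq\int_\TT\Phi(z-y)m(dy),\qquad (\sR\mu)(dx)\triangleq h^{-d}(\Phi*\mu)(x)dx.
\]
By \eqref{eq:mom},
\begin{equation}\label{eq:close}
W_p^\TT(m,\sI\sD m)\le Ch,\qquad W_p^\TT(\sI\mu,\sR\mu)\le Ch.
\end{equation}
We shall also use the estimate
\begin{equation}\label{eq:RLip}
W_2^\TT(\sR\mu,\sR\mu')\le C_h\|\mu-\mu'\|.
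\end{equation}
To prove it, let $\rho,\rho'$ be the two densities; both are at least $h^{-d}\min\Phi>0$. Solve $\Delta g=\rho-\rho'$ on $\TT$. The smooth field $\nabla g/((1-s)\rho+s\rho')$, $s\in[0,1]$, transports $\rho$ to $\rho'$, and its size is at most $C_h\|\mu-\mu'\|$.

\begin{lemma}\label{lm:visc}
For every $A\ge1$ there is a smooth radial function $\sigma\ge0$, equal to $0$ for $\|\eta\|\le1/4$ and to $A$ for $\|\eta\|\ge2$, such that
\[
\|\sigma\|_{C^{\ell+1}}\le CA,\qquad \|e^{-\tau\sigma}\|_{C^{\ell+1}}\le C\tau^{-1/2}\quad(0<\tau\le2T).
\]
The constant $C$ does not depend on $A$.
\end{lemma}

\begin{proof}
Put $r\triangleq2(\ell+1)$, $y\triangleq\|\eta\|^2-1$, $\varrho\triangleq(y^2+A^{-1/r})^{1/2}$ and
\[
\sigma_0\triangleq(\varrho-y)^{-r}=A(\varrho+y)^r.
\]
Then $d\sigma_0/dy=r\sigma_0/\varrho$, and the $j$-th derivative of $1/\varrho$ in $y$ is $O(\varrho^{-1-j})$ uniformly in $A$. On the ball $\|\eta\|\le2$ we have $\varrho\le4$. Hence $|\partial^\beta\sigma_0|\le C\sigma_0\varrho^{-|\beta|}$ there, for $|\beta|\le\ell+1$. The inequalities $\varrho\pm y\le2\varrho$ give $\sigma_0\le A(2\varrho)^r$ and $\varrho^{-1}\le2\sigma_0^{1/r}$. Therefore, on this ball,
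\[
|\partial^\beta\sigma_0|\le C\min\{A,\sigma_0^{1+|\beta|/r}\}.
\]
Define
\[
\sigma\triangleq(1-\chi_{1/4,1/2})\big(\chi_{3/2,2}\,\sigma_0+(1-\chi_{3/2,2})A\big).
\]
We have $\sigma_0\le1$ for $\|\eta\|\le1/2$, and $\sigma\ge A$ for $\|\eta\|\ge3/2$. Thus, on the whole of $\rd$,
\[
|\partial^\beta\sigma|\le C\min\{A,(1+\sigma)^{1+|\beta|/r}\},\qquad|\beta|\le\ell+1.
\]
This includes the first claim. By the chain rule and the boundedness of $s^ce^{-s}$ on $[0,\infty)$ for each $c\ge0$,
\[
|\partial^\beta e^{-\tau\sigma}|\le Ce^{\tau}\sum_{k=0}^{|\beta|}\tau^k(1+\sigma)^{k+|\beta|/r}e^{-\tau(1+\sigma)}\le C\tau^{-|\beta|/r}.
\]
Since $|\beta|/r\le1/2$ and $\tau\le2T$, the second claim follows.
\end{proof}

Let $\lambda\ge1$ be a parameter. Until it is fixed at the end of this section, no constant depends on it. Take $\sigma$ from Lemma~\ref{lm:visc} with $A\triangleq\lambda/h$, and put $\chi\triangleq\chi_{2,5/2}$, $\tilde\chi\triangleq\chi_{5/2,3}$. For $z,x\in\cS$ and $v\in\rd$, set
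\[
L_{z,x}(v)\triangleq-\langle\nabla K_\chi(x-z),v\rangle-K_\sigma(x-z)+\lambda\big(\Phi(x-z)-\mathbf{1}_{x=z}\big).
\]
These numbers are real, and $\sum_xL_{z,x}(v)=0$ by \eqref{eq:calc}. On $\cS\setminus\{0\}$ we have $K_\sigma=K_{\sigma-A}$. Hence \eqref{eq:dom} and Lemma~\ref{lm:visc} give
\begin{equation}\label{eq:Lbound}
|L_{z,x}(v)|\le C\lambda h^{-1}\Phi(x-z)\qquad\text{if }x\ne z,\ \|v\|\le R_F.
\end{equation}
Given measurable velocities $v_z(t)$ bounded by $R_F$, our linear scheme is
\begin{equation}\label{eq:scheme}
\frac{d}{dt}\nu_x(t)=\sum_z\nu_z(t)L_{z,x}(v_z(t)),\qquad x\in\cS.
\end{equation}
It preserves the total mass and the subspace $E$. Since $\varphi\chi=\varphi$ and $\varphi\sigma=0$, every solution satisfies, on all of $\TT$,
\begin{equation}\label{eq:low}
\partial_t(\Phi*\nu)=-\sum_z\langle\nabla\Phi(\cdot-z),v_z\rangle\nu_z+\lambda\big(K_{\varphi^2}*\nu-\Phi*\nu\big).
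\end{equation}
For $\tau\ge0$, put $G_\tau\triangleq K_{\tilde\chi e^{-\tau\sigma}}$. If $\nu\in E$, then $G_0*\nu=\nu$ on $\cS$.

\begin{proposition}\label{prop:pos}
There are constants $\kappa\in(0,1)$ and $C_*\ge1$, independent of $h$ and $\lambda$, with the following property. Let $\gamma\in(0,1]$, $\lambda\ge C_*\gamma^{-2}$, $\tau_*\in\{0,T\}$ and $[t_0,t_1]\subset[0,T]$. Let $v:[t_0,t_1]\times\TT\to\rd$ be measurable in $t$, bounded by $R_F$ and $C_F$-Lipschitz in $x$. Assume that $\nu(\cdot)$ solves \eqref{eq:scheme} with $v_z(t)=v(t,z)$, that $\nu(t_0)\in\Sigma\cap E$, and that
\[
G_\tau*\nu(t_0)\ge\gamma\,\Phi*\nu(t_0)\quad\text{on }\TT\text{ for all }\tau\in[0,T+\tau_*].
\]
Then, for all $t\in[t_0,t_1]$, we have $\nu(t)\in\Sigma\cap E$ and
\begin{equation}\label{eq:harnack}
G_\tau*\nu(t)\ge\kappa\gamma\,\Phi*\nu(t)\quad\text{on }\TT\text{ for all }\tau\in[0,\tau_*].
\end{equation}
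\end{proposition}

\begin{proof}
We first prove \eqref{eq:harnack} at a time $t$ such that $\nu(s)\in\Sigma$ for all $s\in[t_0,t]$. Fix $x\in\TT$ and $\tau\in[0,\tau_*]$. Let $y(\cdot)$ solve $\dot y(s)=v(s,y(s))$ with $y(t)=x$. Write $\tau'\triangleq\tau+t-s$ and put
\[
q(s)\triangleq(\Phi*\nu(s))(y(s))>0,\qquad g(s)\triangleq(G_{\tau'}*\nu(s))(y(s)).
\]
We have to show that $g(t)\ge\kappa\gamma q(t)$.

By \eqref{eq:low}, for almost all $s$,
\[
\dot q=\sum_z\langle\nabla\Phi(y-z),v(s,y)-v(s,z)\rangle\nu_z+\lambda\big((K_{\varphi^2}*\nu)(y)-q\big).
\]
The Lipschitz bound on $v$ and \eqref{eq:Phi} give $|\dot q|\le C\lambda q$. So there is a constant $M\ge1$, independent of $\lambda$ and $h$, such that
\begin{equation}\label{eq:slow}
M^{-1}q(t)\le q(t-r)\le Mq(t)\qquad\text{for }0\le r\le r_0\triangleq\min\{t-t_0,1/\lambda\}.
\end{equation}

When we differentiate $g$, the viscosity term cancels the derivative of $G_{\tau'}$ in $s$. Furthermore,
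\[
\tilde\chi e^{-\tau'\sigma}\varphi=\varphi,\qquad
\tilde\chi e^{-\tau'\sigma}\chi=\tilde\chi e^{-\tau'\sigma}-e^{-A\tau'}(\tilde\chi-\chi),
\]
where the second identity holds because $\sigma=A$ on the support of $\tilde\chi-\chi$. Using \eqref{eq:calc}, we obtain
\[
\begin{split}
\dot g=\lambda(q-g)&+\sum_z\langle\nabla G_{\tau'}(y-z),v(s,y)-v(s,z)\rangle\nu_z\\
&+e^{-A\tau'}\sum_z\langle\nabla K_{\tilde\chi-\chi}(y-z),v(s,z)\rangle\nu_z.
\end{split}
\]
We bound both sums by means of \eqref{eq:dom} and Lemma~\ref{lm:visc}, using $\nu\ge0$. As $t-s\le\tau'\le2T$, this gives
\[
\dot g(s)\ge-\lambda g(s)+\big(\lambda-\omega(t-s)\big)q(s),\qquad
\omega(r)\triangleq C'\big(r^{-1/2}+h^{-1}e^{-Ar}\big),
\]
with $C'$ independent of $\lambda$ and $h$. By assumption, $g(t_0)\ge\gamma q(t_0)$. Hence
\begin{equation}\label{eq:duh}
g(t)\ge\gamma e^{-\lambda(t-t_0)}q(t_0)+\int_0^{t-t_0}e^{-\lambda r}\big(\lambda-\omega(r)\big)q(t-r)dr.
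\end{equation}
Since $A=\lambda/h$, we have $h^{-1}e^{-Ar}\le1/(\lambda r)$ and $\int_0^\infty h^{-1}e^{-Ar}dr=1/\lambda$. Therefore
\[
\omega(r)\le2C'\sqrt\lambda\quad\text{for }r\ge1/\lambda,\qquad\int_0^{1/\lambda}\omega(r)dr\le\frac{3C'}{\sqrt\lambda}.
\]

Put $C_*\triangleq\max\{1,(12C'M^2)^2\}$. Then $\omega(r)\le\lambda$ for $r\ge1/\lambda$, so the part of the integral in \eqref{eq:duh} with $r>r_0$ can be dropped. By \eqref{eq:slow}, the remaining term with $\omega$ is at least $-3C'M\lambda^{-1/2}q(t)$. If $t-t_0\le1/\lambda$, the positive terms add up to at least
\[
M^{-1}\big(\gamma e^{-\lambda r_0}+1-e^{-\lambda r_0}\big)q(t)\ge\gamma M^{-1}q(t).
\]
Otherwise they add up to at least $(1-e^{-1})M^{-1}q(t)$. In both cases,
\[
g(t)\ge\Big(\frac{\gamma}{2M}-\frac{3C'M}{\sqrt\lambda}\Big)q(t)\ge\frac{\gamma}{4M}q(t).
\]
This is \eqref{eq:harnack} with $\kappa\triangleq1/(4M)$.

Finally, let $t$ be the largest time such that $\nu(s)\in\Sigma$ on $[t_0,t]$. Since $\nu(t)\in E$, inequality \eqref{eq:harnack} with $\tau=0$ gives $\nu_x(t)\ge\kappa\gamma\min\Phi>0$ for all $x\in\cS$. By continuity and conservation of mass, $t=t_1$.
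\end{proof}

Using \eqref{eq:Phi}, choose a constant $\gamma_0\in(0,1]$ with $\gamma_0K_{\varphi^2}\le\Phi$. By \eqref{eq:calc}, for all $m\in\cP(\TT)$ and $\tau\ge0$,
\begin{equation}\label{eq:init}
G_\tau*\sD m=\int_\TT\Phi(\cdot-y)m(dy)\ge\gamma_0\,\Phi*\sD m.
\end{equation}
From now on, we fix
\[
\gamma_1\triangleq\kappa\gamma_0,\qquad\gamma_2\triangleq\kappa\gamma_1/4,\qquad\lambda\triangleq4C_*\gamma_1^{-2},
\]
and denote by $B$ the constant $C\lambda$ in \eqref{eq:Lbound}. None of these numbers depends on $h$. Proposition~\ref{prop:pos} applies with every $\gamma\in[\gamma_1/2,1]$.

\section{Mean field Markov chain}\label{s:chain}

A mean field Markov chain on $\cS$ is given by Kolmogorov matrices $Q(t,\mu,u)$, that is, matrices with nonnegative off-diagonal entries and zero row sums. As in \cite{A24}, a feedback control is a family $\zeta=(\zeta_z)_{z\in\cS}\in\cU^\cS$.

\begin{definition}
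The motion of the chain produced by $\mu_0\in\Sigma$ and $\zeta\in\cU^\cS$ is the absolutely continuous solution $\mu:[0,T]\to\Sigma$ of
\begin{equation}\label{eq:kolm}
\frac{d}{dt}\mu_x(t)=\sum_z\mu_z(t)\int_UQ_{z,x}(t,\mu(t),u)\,\zeta_z(du|t),\qquad\mu(0)=\mu_0.
\end{equation}
\end{definition}

The motion exists and is unique if $Q$ is continuous and is Lipschitz in $\mu$.

\begin{remark}\label{rem:barrier}
Estimate \eqref{eq:old} assumes that
\[
\Big\|f(t,z,\sI\mu,u)-\sum_x(x-z)Q_{z,x}\Big\|\le\varepsilon,\qquad\sum_x\|x-z\|^2Q_{z,x}\le\varepsilon^2.
\]
If the states lie in $h\zd$, then $\varepsilon^2\ge h\sum_x\|x-z\|Q_{z,x}\ge h(\|f\|-\varepsilon)$, where $f$ is evaluated at any $(t,z,\sI\mu,u)$. Hence $\varepsilon\ge\sqrt{h\|f\|}-h$. Thus \eqref{eq:new} cannot be obtained by inserting another lattice chain into \eqref{eq:old}.
\end{remark}

We now define our chain. Fix a point $u_*\in U$. For $\mu\in\Sigma$, put
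\[
\Gamma(\mu)\triangleq\min_{\tau\in[0,T],\ x\in\TT}\frac{(G_\tau*\mu)(x)}{(\Phi*\mu)(x)},\qquad
\theta(\mu)\triangleq\min\Big\{1,\Big(\frac{2\Gamma(\mu)}{\gamma_1}-1\Big)^+\Big\},
\]
\[
V_z(t,\mu,u)\triangleq\theta(\mu)F(t,z,\sR\mu,u)+(1-\theta(\mu))F(t,z,\sR\mu,u_*).
\]
The control acts fully when $\Gamma\ge\gamma_1$, and it is replaced by $u_*$ when $\Gamma\le\gamma_1/2$. For $x\ne z$, set
\begin{equation}\label{eq:Q}
Q_{z,x}(t,\mu,u)\triangleq L_{z,x}(V_z(t,\mu,u))+\frac Bh\Phi(x-z)\bigg(1+\frac{\mu_x}{\max\{\mu_z,\gamma_2(\Phi*\mu)(z)\}}\bigg),
\end{equation}
and let $Q_{z,z}\triangleq-\sum_{x\ne z}Q_{z,x}$.

\begin{proposition}\label{prop:chain}
\begin{enumerate}[label=(\roman*)]
\item Formula \eqref{eq:Q} defines Kolmogorov matrices that are continuous in $(t,\mu,u)$ and $C_h$-Lipschitz in $\mu$. They satisfy $|Q_{z,z}|\le C/h$.
\item Let $\mu_0\in\sD(\cP(\TT))$ and $\zeta\in\cU^\cS$. Then the motion $\mu(\cdot)$ solves \eqref{eq:scheme} with the velocities
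\begin{equation}\label{eq:vel}
v_z(t)=\int_UF(t,z,\sR\mu(t),u)\,\bar\zeta_z(du|t),
\end{equation}
where $\bar\zeta_z(\cdot|t)\triangleq\theta(\mu(t))\zeta_z(\cdot|t)+(1-\theta(\mu(t)))\delta_{u_*}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The off-diagonal entries are nonnegative by \eqref{eq:Lbound}. Since $\sum_x\Phi(x-z)\mu_x=(\Phi*\mu)(z)$, their sum in a row is at most $Bh^{-1}(2+1/\gamma_2)$. All denominators in the definitions of $\Gamma$ and $Q$ are bounded away from zero on $\Sigma$, because $\Phi*\mu\ge\min\Phi$. Together with \eqref{eq:RLip}, this gives the stated regularity.

(ii) Consider the condition
\begin{equation}\label{eq:H}
\mu_z\ge\gamma_2(\Phi*\mu)(z)\qquad\text{for all }z\in\cS.
\end{equation}
When it holds, the second term of \eqref{eq:Q} produces the flux $Bh^{-1}\Phi(x-z)(\mu_z+\mu_x)$ from $z$ to $x$. This flux is symmetric in $z$ and $x$, so it cancels in \eqref{eq:kolm}. Since $L_{z,x}(v)$ is affine in $v$ and has zero row sums, the right-hand side of \eqref{eq:kolm} then equals that of \eqref{eq:scheme} with the velocities \eqref{eq:vel}. It remains to prove \eqref{eq:H} along the motion.

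By \eqref{eq:init}, we have $\Gamma(\mu_0)\ge\gamma_0$, and $\mu_0\in E$ satisfies \eqref{eq:H}. Let $t_1$ be the largest time such that \eqref{eq:H} holds on $[0,t_1]$. On this interval $\mu(\cdot)$ solves \eqref{eq:scheme}, so it stays in $E$. We claim that
\begin{equation}\label{eq:strict}
\mu(t_1)\ge2\gamma_2\,\Phi*\mu(t_1)\qquad\text{on }\cS.
\end{equation}
If $\Gamma(\mu(t_1))\ge\gamma_1/2$, this follows by taking $\tau=0$ in the definition of $\Gamma$. Otherwise, let $t_0<t_1$ be the last time before $t_1$ at which $\Gamma(\mu(t_0))=\gamma_1/2$. On $[t_0,t_1]$ we have $\theta=0$, so the velocities are the values of the Lipschitz field $F(t,\cdot,\sR\mu(t),u_*)$. Proposition~\ref{prop:pos} with $\gamma=\gamma_1/2$ and $\tau_*=0$ gives \eqref{eq:strict}.

As $\Phi*\mu(t_1)>0$, inequality \eqref{eq:strict} and continuity force $t_1=T$.
\end{proof}

\section{Control of the deterministic system}\label{s:forward}

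Here we turn a feedback control of the chain into a distribution of controls for the deterministic system.

Let $\nu:[0,T]\to\Sigma$ solve \eqref{eq:scheme} with measurable velocities $v_z(t)$ bounded by $R_F$. Put
\[
w_z(t,y)\triangleq\frac{\Phi(y-z)\nu_z(t)}{(\Phi*\nu(t))(y)},\qquad b(t,y)\triangleq\sum_zw_z(t,y)v_z(t).
\]
The weights $w_z$ are nonnegative and sum to $1$. The field $b$ is bounded and smooth in $y$, with derivatives bounded uniformly in $t$ for fixed $h$. Let $Y_0$ have law $\sR\nu(0)$. Let $Z$ be an independent compound Poisson process in $\rd$ with rate $\lambda$, whose jumps have density $h^{-d}\Phi$ on the cube. We call the solution of
\[
Y(t)=Y_0+\int_0^tb(s,Y(s))ds+Z(t)\pmod{\zd}
\]
a \emph{guide} of $\nu(\cdot)$.

Now let $m_0\in\cP(\cK)$, $\mu_0\in\sD(\cP(\TT))$ and $\zeta\in\cU^\cS$. Let $\mu(\cdot)$ be the corresponding motion of the chain \eqref{eq:Q}.
\begin{enumerate}[label=(D\arabic*)]
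\item Take a pair $(X_0,Y_0)$ whose law is an optimal plan for $W_p^\TT(m_0,\sR\mu_0)$, and take $Z$ independent of this pair. Let $Y$ be the guide of $\mu(\cdot)$ with the velocities \eqref{eq:vel}.
\item Define a random relaxed control by
\[
\xi(du|t)\triangleq\sum_zw_z(t,Y(t))\,\bar\zeta_z(du|t),
\]
and let $\alpha\in\mathcal{A}[m_0]$ be the law of $(X_0,\xi)$.
\end{enumerate}

\begin{theorem}\label{th:forward}
Assume (C1)--(C3), and let $m_0\in\cP(\cK)$, $\mu_0\in\sD(\cP(\TT))$, $\zeta\in\cU^\cS$. If $\alpha$ is constructed by (D1), (D2) and $m(\cdot)$ is the motion produced by $\alpha$, then
\begin{equation}\label{eq:est}
\sup_{t\in[0,T]}W_p(m(t),\sI\mu(t))\le C_0W_p(m_0,\sI\mu_0)+C_1h.
\end{equation}
Here $C_0=3e^{2C_FT}$, and $C_1$ depends only on $d,p,T,R,C_f$.
\end{theorem}

\begin{lemma}\label{lm:guide}
Let $Y$ be a guide of $\nu(\cdot)$, and put $D(t)\triangleq\sum_zw_z(t,Y(t))|Y(t)-z|$. Then $Y(t)$ has law $\sR\nu(t)$, and
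\[
\|D(t)\|_{L^p}+\|Z(t)\|_{L^p}\le Ch\qquad\text{for all }t\in[0,T].
\]
\end{lemma}

\begin{proof}
Let $\rho(t)$ be the density of $\sR\nu(t)$. Let $J$ be the operator of convolution with $h^{-d}\Phi$ with respect to the Lebesgue measure on $\TT$. Comparing Fourier coefficients shows that $J\Phi=K_{\varphi^2}$. So \eqref{eq:low} reads
\[
\partial_t\rho+\operatorname{div}(b\rho)=\lambda(J\rho-\rho).
\]
If $\Psi_{s,t}$ is the flow of $b$, integration along characteristics gives
\[
\rho(t)=e^{-\lambda t}\Psi_{0,t}\sharp\rho(0)+\lambda\int_0^te^{-\lambda(t-s)}\Psi_{s,t}\sharp(J\rho(s))ds.
\]
Conditioning on the last jump of $Z$ before $t$ shows that the law of $Y(t)$ satisfies the same equation. Gronwall's inequality in the total variation norm proves that the two coincide.

By Jensen's inequality and \eqref{eq:mom}, it follows that
\[
\EE D(t)^p\le\sum_z\nu_z(t)\,h^{-d}\int_\TT|y-z|^p\Phi(y-z)dy\le Ch^p.
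\]
Finally, each jump of $Z$ has $L^p$-norm at most $Ch$. The number of jumps up to time $t$ is independent of their sizes and is Poisson with mean at most $\lambda T$. Conditioning on this number and using Minkowski's inequality, we get $\|Z(t)\|_{L^p}\le Ch$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forward}]
Let $X$ solve \eqref{eq:agent} for the pair $(X_0,\xi)$. For almost all $t$,
\[
\dot X(t)-b(t,Y(t))=\sum_zw_z(t,Y(t))\int_U\big[F(t,X(t),m(t),u)-F(t,z,\sR\mu(t),u)\big]\bar\zeta_z(du|t).
\]
Write $\Delta(t)\triangleq|X(t)-Y(t)|$. The Lipschitz continuity of $F$ gives
\begin{equation}\label{eq:path}
\Delta(t)\le\Delta(0)+\|Z(t)\|+C_F\int_0^t\Big(\Delta(s)+D(s)+W_2^\TT(m(s),\sR\mu(s))\Big)ds.
\end{equation}
By Lemma~\ref{lm:guide}, the pair $(X(s),Y(s))$ couples $m(s)$ and $\sR\mu(s)$. Since $p\ge2$, the Wasserstein distance in \eqref{eq:path} is at most $\|\Delta(s)\|_{L^p}$. We take $L^p$-norms and apply Lemma~\ref{lm:guide} and Gronwall's inequality:
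\begin{equation}\label{eq:gron}
W_p^\TT(m(t),\sR\mu(t))\le\|\Delta(t)\|_{L^p}\le e^{2C_Ft}\big(\|\Delta(0)\|_{L^p}+Ch\big).
\end{equation}
By (D1) and \eqref{eq:close}, we have $\|\Delta(0)\|_{L^p}\le W_p(m_0,\sI\mu_0)+Ch$. Now \eqref{eq:est} follows from \eqref{eq:close} and \eqref{eq:torus}.
\end{proof}

\section{Control of the Markov chain}\label{s:backward}

For the converse, we attach a solution of the linear scheme to each agent and average over the agents. Each of these solutions is driven by a single open-loop control, so its velocity field is Lipschitz.

Let $m_0\in\cP(\cK)$ and $\alpha\in\mathcal{A}[m_0]$, and let $m(\cdot)$ be the motion produced by $\alpha$. Let $\mu_0=\sD\tilde m_0$ with $\tilde m_0\in\cP(\TT)$.
\begin{enumerate}[label=(M\arabic*)]
\item By gluing, take a random triple $(X_0,\xi,\tilde X_0)$ such that $(X_0,\xi)$ has law $\alpha$ and the law of $(X_0,\tilde X_0)$ is an optimal plan for $W_p^\TT(m_0,\tilde m_0)$.
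\item Let the random flow $\nu(\cdot)$ solve \eqref{eq:scheme} with
\[
\nu(0)=\sD\delta_{\tilde X_0},\qquad v_z(t)=\int_UF(t,z,\sR\mu(t),u)\,\xi(du|t),\qquad\text{where }\mu(t)=\EE\nu(t).
\]
\item Define $\zeta_z$ by the following rule: for $g\in C([0,T]\times U)$,
\[
\int g(t,u)\,\zeta_z(d(t,u))\triangleq\EE\int g(t,u)\frac{\nu_z(t)}{\mu_z(t)}\,\xi(d(t,u)).
\]
\end{enumerate}

\begin{theorem}\label{th:backward}
Assume (C1)--(C3), and let $m_0\in\cP(\cK)$, $\mu_0\in\sD(\cP(\TT))$, $\alpha\in\mathcal{A}[m_0]$. Then (M1)--(M3) define a feedback control $\zeta\in\cU^\cS$. The motion of the chain \eqref{eq:Q} produced by $\mu_0$ and $\zeta$ satisfies \eqref{eq:est}, with $C_0=3e^{2C_FT}$ and $C_1$ depending only on $d,p,T,R,C_f$.
\end{theorem}

\begin{lemma}\label{lm:super}
The system in (M2) has a unique solution with $\mu\in C([0,T];\Sigma)$. For this solution, $\nu(t)\in\Sigma$ for all $t$, rule (M3) defines an element of $\cU^\cS$, and $\mu(\cdot)$ is the motion of the chain produced by $\mu_0$ and $\zeta$.
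\end{lemma}

\begin{proof}
First take any $\mu\in C([0,T];\Sigma)$, and let $\nu[\mu]$ solve the linear equation in (M2). It is a measurable function of $(\tilde X_0,\xi)$, being the limit of Picard iterates. For each value of $\xi$, the field $\int_UF(t,\cdot,\sR\mu(t),u)\xi(du|t)$ is bounded by $R_F$ and is $C_F$-Lipschitz. By \eqref{eq:init}, Proposition~\ref{prop:pos} applies with $\gamma=\gamma_0$ and $\tau_*=T$. It gives, for $t,\tau\in[0,T]$,
\begin{equation}\label{eq:packet}
\nu[\mu](t)\in\Sigma\cap E,\qquad G_\tau*\nu[\mu](t)\ge\gamma_1\,\Phi*\nu[\mu](t).
\end{equation}
Hence $\mu\mapsto\EE\nu[\mu]$ maps $C([0,T];\Sigma)$ into itself. By \eqref{eq:RLip} and Gronwall's inequality,
\[
\|\nu[\mu](t)-\nu[\mu'](t)\|\le C_h\int_0^t\|\mu(s)-\mu'(s)\|ds.
\]
So some iterate of this map is a contraction, and the map has a unique fixed point $\mu(\cdot)$. Clearly, $\mu(0)=\sD\tilde m_0=\mu_0$.

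Taking expectations in \eqref{eq:packet}, we find that $\mu(t)\in E$ and $\Gamma(\mu(t))\ge\gamma_1$. Therefore $\theta(\mu(t))=1$, condition \eqref{eq:H} holds, and $\mu_z(t)\ge\gamma_1\min\Phi>0$. In particular, the measures in (M3) are well defined. Their time marginal is the Lebesgue measure, because $\EE\nu_z=\mu_z$.

Now take expectations in the integral form of \eqref{eq:scheme}. Since $L_{z,x}(v)$ is affine in $v$, the flow $\mu(\cdot)$ solves \eqref{eq:scheme} with the velocities $\int_UF(t,z,\sR\mu(t),u)\zeta_z(du|t)$. As $\theta=1$, these are the velocities \eqref{eq:vel}. Under \eqref{eq:H}, this equation is \eqref{eq:kolm}, as shown in the proof of Proposition~\ref{prop:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:backward}]
Let $X$ solve \eqref{eq:agent} for $(X_0,\xi)$. Enlarge the probability space so that, conditionally on $(X_0,\xi,\tilde X_0)$, the process $Y$ is a guide of $\nu(\cdot)$. By Lemma~\ref{lm:guide}, the conditional law of $Y(t)$ is $\sR\nu(t)$, so its law is $\sR\mu(t)$. The bounds on $D(t)$ and $Z(t)$ hold conditionally with a deterministic constant, and hence also unconditionally. Moreover,
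\[
\dot X(t)-b(t,Y(t))=\sum_zw_z(t,Y(t))\int_U\big[F(t,X(t),m(t),u)-F(t,z,\sR\mu(t),u)\big]\xi(du|t).
\]
Thus $\Delta(t)\triangleq|X(t)-Y(t)|$ again satisfies \eqref{eq:path}, and therefore \eqref{eq:gron}.

The conditional law of $Y(0)$ is $\sR\sD\delta_{\tilde X_0}$. By \eqref{eq:close} and (M1),
\[
\|\Delta(0)\|_{L^p}\le W_p^\TT(m_0,\tilde m_0)+Ch\le W_p(m_0,\sI\mu_0)+Ch.
\]
As before, \eqref{eq:gron}, \eqref{eq:close} and \eqref{eq:torus} give \eqref{eq:est}. By Lemma~\ref{lm:super}, $\mu(\cdot)$ is the required motion of the chain.
\end{proof}

\section{Hausdorff distance between the bundles}\label{s:haus}

Let $\cX(m_0)$ be the set of motions produced by all $\alpha\in\mathcal{A}[m_0]$. Let $\cX_Q(\mu_0)$ be the set of flows $\sI\mu(\cdot)$, where $\mu(\cdot)$ runs over the motions of the chain starting at $\mu_0$. We denote by $\mathbb{H}_p$ the Hausdorff distance associated with the metric $\sup_{t\in[0,T]}W_p(m(t),m'(t))$.

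\begin{theorem}\label{th:main}
Assume (C1)--(C3), with the compact set $\cK$ normalized to lie in $[-1/4,1/4]^d$. Let $p\in[2,\infty)$ and $1/h\in\mathbb{N}$. The chain \eqref{eq:Q} has $h^{-d}$ states and total jump rates at most $C/h$. Its rates are continuous and are Lipschitz in $\mu$. For all $m_0\in\cP(\cK)$ and $\mu_0\in\sD(\cP(\TT))$,
\[
\mathbb{H}_p(\cX(m_0),\cX_Q(\mu_0))\le C_0W_p(m_0,\sI\mu_0)+C_1h.
\]
In particular,
\[
\sup_{m_0\in\cP(\cK)}\mathbb{H}_p(\cX(m_0),\cX_Q(\sD m_0))\le Ch.
\]
The constants $C_0$, $C_1$, $C$ depend only on $d,p,T,R,C_f$.
\end{theorem}

\begin{proof}
The properties of $Q$ are in Proposition~\ref{prop:chain}. Theorems~\ref{th:forward} and~\ref{th:backward} bound the two one-sided deviations of the bundles. The last estimate follows because $W_p(m_0,\sI\sD m_0)\le Ch$ by \eqref{eq:torus} and \eqref{eq:close}.
\end{proof}

Consequently, if a cost functional of the flow is Lipschitz for the above metric, then its infima over $\cX(m_0)$ and $\cX_Q(\sD m_0)$ differ by $O(h)$.

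To admit any initial distribution, we let the chain apply the kernel $\Phi$ itself during a short initial interval.

\begin{proposition}\label{prop:layer}
Under the assumptions of Theorem~\ref{th:main}, let $h<T$. There are measurable Kolmogorov matrices $\tilde Q(t,\mu,u)$, equal to $Q$ for $t\ge h$ and with total jump rates at most $C/h$, for which \eqref{eq:kolm} is uniquely solvable and
\[
\mathbb{H}_p(\cX(m_0),\cX_{\tilde Q}(\mu_0))\le C\big(W_p(m_0,\sI\mu_0)+h\big)
\]
for all $m_0\in\cP(\cK)$ and all $\mu_0\in\Sigma$.
\end{proposition}

\begin{proof}
For $t\in[0,h)$, define an operator on $\mathbb{R}^\cS$ by $H_t\nu\triangleq(1-t/h)\nu+(t/h)\Phi*\nu$. Since $\varphi\ge0$, its eigenvalues are at least $1-t/h$, so it is invertible. For $t<h$ and $x\ne z$, put
\[
c_z(t,\mu)\triangleq\min\Big\{(H_t^{-1}\mu)_z^+,\frac{\mu_z}{\Phi(0)}\Big\},\qquad
\tilde Q_{z,x}(t,\mu,u)\triangleq\frac{\Phi(x-z)}{h}\cdot\frac{c_z(t,\mu)}{\mu_z},
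\]
with $0/0\triangleq0$. The total rate is at most $1/(h\Phi(0))\le C/h$.

On $[0,h)$, equation \eqref{eq:kolm} reads $\dot\mu=h^{-1}(\Phi*c-c)$. Its right-hand side is Lipschitz in $\mu$ on every compact subinterval, which gives uniqueness. Since $\Phi(0)\le1$, we have $H_t\mu_0\ge\Phi(0)\mu_0$, and so $c(t,H_t\mu_0)=\mu_0$. Hence the solution is $\mu(t)=H_t\mu_0$, and $\mu(h)=\Phi*\mu_0=\sD\sI\mu_0$.

For $t\le h$, \eqref{eq:mom} gives $W_p^\TT(\sI\mu(t),\sI\mu_0)\le Ch$. Also, $W_p(m(t),m_0)\le Rh$ for every $m(\cdot)\in\cX(m_0)$. By \eqref{eq:torus}, any two motions of the two systems are therefore within $3W_p(m_0,\sI\mu_0)+Ch$ of each other on $[0,h]$.

On $[h,T]$ we apply Theorems~\ref{th:forward} and~\ref{th:backward} with the initial data $m(h)$ and $\mu(h)$; their proofs do not depend on the initial time. Given a motion of the deterministic system, we apply Theorem~\ref{th:backward} to the law of $(X(h),\xi|_{[h,T]})$. Given a motion of the chain, we let all agents use $u_*$ on $[0,h]$ and then continue with the distribution of controls from Theorem~\ref{th:forward}. The concatenated flow is a motion by \cite[Proposition 3.4]{A24}.
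\end{proof}

It remains to show that the order is optimal. The following bounds hold for any rates and any initial distribution of the chain.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\cX(m_0)$ contains a nonconstant flow $t\mapsto\delta_{x(t)}$. Then, for all sufficiently small $h$, every nonempty set $\mathcal{Y}$ of flows supported in $h\zd$ satisfies $\mathbb{H}_p(\cX(m_0),\mathcal{Y})\ge h/2$.
\item Let $U$ be the closed unit ball of $\rd$, and let $f(t,x,m,u)=(1/4-\|x\|)^+u$. This system satisfies (C1)--(C3). Every nonempty set $\mathcal{Y}$ of flows supported in a set of $N$ points of $\rd$ satisfies
\[
\mathbb{H}_p(\cX(\delta_0),\mathcal{Y})\ge\frac{1-e^{-T}}{16}\,N^{-1/d}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For small $h$, some coordinate of $x(\cdot)$ sweeps an interval of length at least $h$. At some time it lies in $h(\mathbb{Z}+1/2)$. At that time, $x(t)$ is at distance at least $h/2$ from $h\zd$.

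(ii) The assumptions hold with $\cK=\{\|x\|\le1/4\}$. A constant control $u\ne0$ steers the origin to $(1-e^{-T\|u\|})u/(4\|u\|)$ at time $T$. This map extends to a homeomorphism of $U$ onto the ball of radius $r\triangleq(1-e^{-T})/4$. Hence there is a motion for which $m(T)$ is uniform on this ball. Any $N$ balls of radius $r(2N)^{-1/d}$ cover at most half of its mass. So the $W_p$-distance from $m(T)$ to any measure supported in $N$ points is at least $2^{-1/p}r(2N)^{-1/d}\ge rN^{-1/d}/4$.
\end{proof}

The chain of Theorem~\ref{th:main} has $N=h^{-d}$ states, so its error $Ch=CN^{-1/d}$ matches both lower bounds up to a constant.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.

\bibitem{A16} Yu. Averboukh, Approximate solutions of continuous-time stochastic games, \emph{SIAM J. Control Optim.} 54 (2016).

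\bibitem{A21} Yu. Averboukh, Lattice approximations of the first-order mean field type differential games, \emph{NoDEA Nonlinear Differential Equations Appl.} 28 (2021); arXiv:2011.11389.

\bibitem{A24} Yu. Averboukh, Approximation of deterministic mean field type control systems, \emph{Sib. \`Elektron. Mat. Izv.} 21 (2024), 105--124; arXiv:2308.02301. Statement numbers refer to the arXiv version.

\bibitem{A23} Yu. Averboukh, Nonlocal balance equation: representation and approximation of solution, arXiv:2311.01215.

\bibitem{BF} B. Bonnet, H. Frankowska, Differential inclusions in Wasserstein spaces: the Cauchy--Lipschitz framework, \emph{J. Differential Equations} 271 (2021).

\bibitem{DLV} F. Delarue, F. Lagouti\`ere, N. Vauchelet, Convergence order of upwind type schemes for transport equations with discontinuous coefficients, \emph{J. Math. Pures Appl.} 108 (2017); arXiv:1602.05746.

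\bibitem{DL} R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.

\bibitem{JMQ} C. Jimenez, A. Marigonda, M. Quincampoix, Optimal control of multiagent systems in the Wasserstein space, \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{KS} N. N. Krasovskii, A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{PR} B. Piccoli, F. Rossi, Transport equation with nonlocal velocity in Wasserstein spaces: convergence of numerical schemes, \emph{Acta Appl. Math.} 124 (2013); arXiv:1106.2555.

\bibitem{SS} A. Schlichting, C. Seis, Convergence rates for upwind schemes with rough coefficients, \emph{SIAM J. Numer. Anal.} 55 (2017); arXiv:1606.09156.

\bibitem{Tadmor} E. Tadmor, Convergence of spectral methods for nonlinear conservation laws, \emph{SIAM J. Numer. Anal.} 26 (1989), 30--44.

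\bibitem{Vink} J. C. Vink, Quantum mechanics in terms of discrete beables, \emph{Phys. Rev. A} 48 (1993), 1808--1818.

\end{thebibliography}
\end{document}
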